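# Error Bounds with Optimal Read-Out Noise Dependence for Flux-Preserving Compressed Sensing under Poisson-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a non-negative signal of dimension $m$ and intensity $I$, nearly $s$-sparse in an orthonormal basis. It is observed through $N$ measurements with Poisson noise and Gaussian read-out noise of variance $\sigma^2$. Garg, Bohra, Gurumoorthy and Rajwade proved a reconstruction error bound whose noise term is at least of order $\sqrt{NI}+N\sigma$. We construct non-negative flux-preserving matrices and a convex estimator which, for $I\ge s\log m$, reduce this term to
$$\sqrt{I\log m}\,\log\log s+\frac{\sigma\sqrt s\,\log m}{\sqrt{\log (N/(s\log m))}} .$$
The bound needs $N\gtrsim s\log m\,(\log\log s)^3$. It holds in every orthonormal basis, one matrix serves all signals, and $I$ need not be known. For $s\le\sqrt m$, we prove that no flux-preserving matrix and no estimator can improve the read-out term by more than a constant factor. At the smallest admissible $N$, the whole noise term is optimal up to a factor $(\log\log s)^3$.

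## I. Introduction

A compressive imager records a signal $x\in\mathbb R^m_+$ of intensity $I=\|x\|_1$ using $N\le m$ detector readings. Each reading suffers from photon noise and from electronic read-out noise. With unit gain and zero offset, the readings are independent and
$$y\sim \mathrm{Poisson}(\Phi x)+\eta,\qquad \eta_r\sim\mathcal N(0,\sigma^2). \tag{1}$$
Passive optics can neither subtract nor create light. Hence $\Phi$ must be *flux-preserving*: its entries are non-negative and each column sums to at most 1. We write $x=\Psi\theta$ with $\Psi$ orthonormal, and let $\theta_s$ retain the $s$ largest entries of $\theta$ in magnitude.

Garg et al. [1] gave the first error bounds for this model (see also [2]). They used the dense Bernoulli matrices of [3] and a convex estimator based on a variance stabilization transform (VST). Their Theorems 2 and 4 assume the restricted isometry property (RIP), known $I$, and $\Phi x\succeq \mathbf 1$. With probability $1-1/N$, they bound $\|\theta^\star-\theta\|_2$ by a quantity of order at least
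$$\sqrt{NI}+N\sigma+s^{-1/2}\|\theta-\theta_s\|_1. \tag{2}$$

For pure Poisson noise and dense matrices, the first term can be lowered to about $\sqrt{sI\log m}$ and no further [4], [5]. Sparser matrices have been studied for pure Poisson noise in the canonical basis [6], [7]. None of these works determines how much a flux-preserving system must amplify the read-out noise.

In this paper we answer that question, and improve both noise terms of (2). Our contributions are the following.

1. We reduce both noise terms by a factor of almost $\sqrt s$ or more. We keep arbitrary bases, compressible signals, a single matrix for all signals and a tractable estimator.
2. We remove the assumptions that $I$ is known and that $\Phi x\succeq\mathbf 1$.
3. We prove a lower bound for *all* flux-preserving matrices. It matches our read-out term, including its dependence on $N$.

The gain comes from a new sensing matrix. We also show that no estimator can achieve it with the matrices of [1].

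Section II describes the matrices and transforms. Section III states and discusses the theorems, Section IV compares them with earlier work, and Section V contains the proofs.

## II. Preliminaries

Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. The map $\mathrm{clip}_b$ truncates each entry to $[-b,b]$.

We fix $\delta=10^{-5}$, $D=16/\delta^2$ and $C_0=10^4D$. We then fix $\tau_*$ so large that $\sum_{j\ge0}\tau_*^{-(9/8)^j/8}\le\delta$. Finally, $C_1$ is a constant that is sufficiently large in terms of these.

### A. Construction of Sensing Matrices

The matrix consists of layers of increasing density. Choose $\tau\in[\tau_*,\tau_*\sqrt s]$; the main case is $\tau=\tau_*$. Put
$$\tau_j=\tau^{(9/8)^j},\qquad \beta_j=\tau_j/\sqrt s,\qquad J=\min\{j\ge1:\beta_j\ge1\}.$$
Assume $m\ge2$ and
$$C_1J^3s\log m\le N\le m, \tag{3}$$
and define
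$$L=\log m,\qquad Q=\frac N{sL},\qquad \ell=\frac{\log Q}{12},\qquad K=\lceil C_0L/\ell\rceil .$$
Layer 0 has parameters $\kappa_0=\lceil\tau^2\rceil$ and $a_0=1/2$. For $1\le j\le J$, layer $j$ has parameters
$$\kappa_j=\lceil\tau_{j-1}^{5/4}\rceil,\qquad a_j=\max\{\tau_{j-1}^{-1/8},\ \delta/J\}.$$
For every layer, let $B_j=\lfloor N/(4J\kappa_jK)\rfloor$.

A *block* of layer $j$ is a $B_j\times m$ matrix with one non-zero entry per column. The row of that entry is uniform, its value is a uniform sign, and all choices are independent. This is the hashing matrix of [8], [9]. Let $S_j$ be a stack of $\kappa_jK$ independent blocks, divided into $K$ *groups* of $\kappa_j$ blocks.

Write $S_j=S_j^+-S_j^-$ for the decomposition into positive and negative parts. The sensing matrix $\Phi$ is the stack of the matrices
$$\Phi_j=\frac{a_j}{\kappa_jK}\begin{bmatrix}S_j^+\\ S_j^-\end{bmatrix},\qquad 0\le j\le J. \tag{4}$$
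Thus each row of $S_j$ corresponds to two *twin* detectors. There are at most $N$ detectors in all, and we pad with zero rows. The columns of $\Phi_j$ sum to $a_j$, and $\sum_{j\ge1}a_j\le2\delta$. So $\Phi$ is flux-preserving. Its distribution does not depend on $\Psi$, $I$ or $\sigma$.

We have $Q\ge C_1J^3$ and $\kappa_j\le2\tau_*^2s$. For large $C_1$, both $m$ and $\ell$ are therefore large, and
$$C_0L\le K\ell\le 2C_0L,\qquad K\le L,\qquad B_j\ge e^{8\ell}s/\kappa_j,\qquad a_j\ge e^{-4\ell}. \tag{5}$$

### B. Variance Stabilization Transforms

As in [1], we use a generalized Anscombe transform [10]. For vectors $Y$ and $\Gamma\succeq0$, the residual magnitude is
$$R_d(Y,\Gamma)=\big\|\sqrt{(Y+d)_+}-\sqrt{\Gamma+d}\,\big\|_2 .$$
Its square is convex in $\Gamma$.

We apply it to sums of readings. Fix a layer $j\ge1$, a pixel $i$ and a group $g$. The *positive pool* consists of the $\kappa_j$ detectors in group $g$ that receive light from pixel $i$. The *negative pool* consists of their twins. Let $Y^\pm_{ig}$ and $\Gamma^\pm_{ig}(x)$ be the sums of $y$ and of $\Phi x$ over these pools.

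Let $\chi_{ig}$ be column $i$ of $S_j$ with the rows outside group $g$ set to zero. Then
$$\Gamma^+_{ig}(x)-\Gamma^-_{ig}(x)=\frac{a_j}{\kappa_jK}\langle\chi_{ig},S_jx\rangle. \tag{6}$$
For fixed $(j,i)$, the $2K$ pools are disjoint. We collect their sums in vectors $Y^{j,i}$ and $\Gamma^{j,i}(x)$.

## III. Theory

We first bound the residual magnitude, which fixes the parameter of our estimator. We then state the error bound and its converse.

### A. Theorem for the Residual Magnitude

**Theorem 1.** Let $Y_1,\dots,Y_n$ be independent, with $Y_l\sim\mathrm{Poisson}(\Gamma_l)+\mathcal N(0,d)$ and $\Gamma_l,d\ge0$. Then for every $\varepsilon>0$,
$$P\big(R_d(Y,\Gamma)\ge\varepsilon\big)\le3^ne^{-\varepsilon^2/4}.$$

This is a routine consequence of Bernstein's inequality. It needs no lower bound on the $\Gamma_l$.

### B. Key Theorem for Poisson and Poisson-Gaussian CS

Let $k=\kappa_0K$. Let $y_0$ be the vector of differences between twin readings in layer 0, so that $Ey_0=S_0x/(2k)$. Define the norm
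$$\|z\|_\diamond=\min_{z=e+\zeta}\max\Big\{\beta_0\|e\|_1,\ \frac k{\beta_0}\|\zeta\|_\infty,\ \sqrt s\,\|\Psi^TS_0^T\zeta\|_\infty\Big\}.$$
The last entry is the criterion of the Dantzig selector [11]. The vector $e$ absorbs the few very noisy readings. Our estimator $\theta^\star$ is any solution of
$$
\begin{aligned}
\text{(P):}\quad&\min_{\theta'}\ \|\theta'\|_1+2500\sqrt s\,\Big\|y_0-\frac{S_0\Psi\theta'}{2k}\Big\|_\diamond\\
&\text{subject to }\ \Psi\theta'\succeq0,\quad R_{\kappa_j\sigma^2}\big(Y^{j,i},\Gamma^{j,i}(\Psi\theta')\big)\le5\sqrt{L}\quad(1\le j\le J,\ 1\le i\le m).
\end{aligned}
$$
This is a convex program of polynomial size.

**Theorem 2.** Assume (3), and let $\Psi$ be any orthonormal basis. With probability at least $1-1/m$, the matrix (4) has the following property. For every $\sigma\ge0$ and every $x=\Psi\theta\succeq0$, with probability at least $1-1/m$ over the noise, (P) is feasible and
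$$\|\theta^\star-\theta\|_2\le C(\tau+J)\sqrt{I\log m}+C\tau\sqrt s\,\log m\,\Big(1+\frac\sigma{\sqrt{\log Q}}\Big)+\frac{2\|\theta-\theta_s\|_1}{\sqrt s}. \tag{7}$$

**Remarks on the Theorem and its Proof:**

1. For $\tau=\tau_*$ we have $J=O(\log\log(16s))$, which gives the bound in the abstract. Dividing by $I$ gives the relative error used in [1].
2. The term $\sqrt s\log m$ is at most $\sqrt{I\log m}$ when $I\ge s\log m$. This is automatic under the hypothesis $\Phi x\succeq\mathbf 1$ of [1], which forces $I\ge N$.
3. For $\tau=\tau_*s^\epsilon$ with $0<\epsilon<1/2$, the number of layers is bounded in terms of $\epsilon$. Then $N\ge C_\epsilon s\log m$ suffices, which for $s\le\sqrt m$ is the order that RIP requires. Both noise terms of (2) still improve by a factor of order at least $s^{1/2-\epsilon}$.
4. RIP matrices with $N\ll m$ cannot have very sparse columns [12], so the argument of [1] is unavailable. Instead, we sort error vectors by the size of their entries in the *pixel* domain, whatever $\Psi$ is. Layer 0 detects unit vectors whose energy lies almost entirely in entries below $\beta_0$. Layer $j$ detects those with appreciable energy between $\beta_{j-1}$ and $\beta_j$.
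5. Our matrices satisfy both physical constraints of [1], but their entries may exceed $1/N$. They describe detectors exposed in parallel, not a single detector exposed $N$ times. The constants are very large, and we report no experiments.

### C. Theorem for Lower Bounds

Let $\Psi_{\rm ref}$ be the Householder reflection that exchanges $e_1$ and $\mathbf 1/\sqrt m$. Here $e_1,\dots,e_m$ is the canonical basis.

**Theorem 3.** Let $2\le s\le m/20$, $I>0$ and $\sigma\ge0$. Let $\Phi$ be any flux-preserving $N\times m$ matrix, and put
$$F=\frac{\sqrt s\,\log(m/s)}{\sqrt{\log\big(e+N/(s\log(m/s))\big)}} .$$
Consider any one of the following cases:

1. $\Psi$ is the identity, and $E_0=F\sigma$.
2. $\Psi=\Psi_{\rm ref}$, and $E_0=F\sqrt{\sigma^2+I/N}$.
3. $\Psi=\Psi_{\rm ref}$, all entries of $\Phi$ are at most $1/N$, and $E_0=\sqrt{sI\log(m/s)}$.

Then for every estimator $\hat\theta$ there is an $s$-sparse $\theta$, with $\Psi\theta\succeq0$ and $\|\Psi\theta\|_1=I$, such that
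$$P\big(\|\hat\theta-\theta\|_2\ge C^{-1}\min\{E_0,\ I/\sqrt s\}\big)\ge1/3 .$$

To compare this with Theorem 2, take $2\le s\le\sqrt m$ and $\tau=\tau_*$, and assume (3). For each basis, consider the smallest error that some flux-preserving matrix and estimator guarantee, with probability $3/4$, for every non-negative $s$-sparse signal of intensity $I$. Let $\mathcal E$ be the supremum of this error over bases.

1. Suppose that read-out noise dominates and the signal lies above the noise floor:
$$\frac{s\sigma\log m}{\sqrt{\log Q}}\le I\le\frac{s\sigma^2\log m}{J^2\log Q}.$$
These inequalities force $\sigma\ge\sqrt{\log Q}$. Hence (7) and case 1 give, up to absolute constants,
$$\mathcal E\asymp\frac{\sigma\sqrt s\,\log m}{\sqrt{\log(N/(s\log m))}}.$$
2. Suppose that $N=\lceil C_1J^3s\log m\rceil$ and $I\ge(1+\sigma)s\log m$. Then (7) and case 2 differ by a factor $O(J\sqrt{Q\log Q})=O(J^3)$, for every mixture of the two noises.
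3. Case 3 is a version of the lower bound of [4]. We include it because it covers the matrices of [1], and so shows that a change of matrix is necessary.

## IV. Conclusion, Comparisons to Prior Art and Future Work

*Contributions:* Under flux preservation, the error due to read-out noise need only grow like $\sigma\sqrt s$ times a logarithmic factor, whereas (2) grows at least like $\sigma s$. We have determined that factor up to a constant, and attained it by convex programming in every orthonormal basis. To our knowledge, both the upper bound and the lower bound for this term are new.

*Comparisons:* The table lists the closest bounds, converted to our normalization.

| Work | Noise | Basis | Noise term in the $\ell_2$ error |
|---|---|---|---|
| [1] | Poisson-Gaussian | any | at least $\sqrt{NI}+N\sigma$ |
| [4], and [5] for $\ell_q$ balls | Poisson | contains the constant vector | $\sqrt{sI\log m}$ |
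| [6], masks of density $q$ | Poisson | canonical | $\sqrt{(1+qs)I\log m}$, for $N\gg sq^{-2}\log m$ and a range of $I$ |
| [7], expanders | Poisson | canonical | bounds are in $\ell_1$ |
| Theorem 2, $\tau=\tau_*$, $I\ge s\log m$ | Poisson-Gaussian | any | $J\sqrt{I\log m}+\sigma\sqrt s\log m/\sqrt{\log Q}$ |

Sparse matrices are known to obey RIP in bases that are incoherent with the pixels [13]. We assume no incoherence.

Several of our tools are borrowed. Stacking sparse matrices to treat different scales appears in [14] and in [15], where the number of layers is also doubly logarithmic. Counting collisions in order of decreasing magnitude follows [16], and the block decomposition of the error follows [17]. The information bound behind Theorem 3 reflects the low-power capacity of the optical intensity channel [18].

*Future Work:* We have not determined whether the powers of $\log\log s$ are necessary. The sharp Poisson term for $N$ much larger than $s\log m$ is also not settled here, nor is the replacement of $\log m$ by $\log(m/s)$ when $s$ is close to $m$.

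## V. Proofs

### A. Proof of Theorem 1

Consider one coordinate. Put $V=\Gamma+d$ and $\Delta=\sqrt{(Y+d)_+}-\sqrt V$. If $V=0$ then $\Delta=0$, so assume $V>0$.

The logarithmic moment generating function of $Y-\Gamma$ is at most $V\mu^2/2$ for $\mu\le0$, and at most $V\mu^2/(2(1-\mu/3))$ for $0<\mu<3$. Hence for $z>0$, each of the events
$$Y-\Gamma\le-z\sqrt V,\qquad Y-\Gamma\ge z\sqrt V+z^2/6$$
has probability at most $e^{-z^2/2}$.

If $\Delta\ge z$, then $Y-\Gamma\ge2z\sqrt V+z^2$. If $\Delta\le-z$, then $z\le\sqrt V$ and $Y-\Gamma\le-2z\sqrt V+z^2\le-z\sqrt V$. So $P(|\Delta|\ge z)\le2e^{-z^2/2}$, and integration gives $Ee^{\Delta^2/4}\le3$. Independence and Markov's inequality finish the proof. $\square$

### B. Proof of Theorem 2

Let $T=\{v:\|v\|_2=1,\ \|\Psi^Tv\|_1\le4\sqrt s\}$. Call $v\in T$ *flat* if $\sum_{|v_i|>\beta_0}v_i^2\le2\delta$. Since $\beta_J\ge1$ and $\sum_{j\ge1}a_j\le2\delta$, every $v\in T$ that is not flat satisfies
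$$\sum_{\beta_{j-1}<|v_i|\le\beta_j}v_i^2>a_j\quad\text{for some }j\in\{1,\dots,J\}. \tag{8}$$
Steps 1–3 establish properties of the matrix alone. Steps 4 and 5 bring in the signal and the noise.

**Step 1: A net for $T$.** In each subspace spanned by $Ds$ columns of $\Psi$, take a symmetric $\delta$-net of the unit sphere with at most $2(3/\delta)^{Ds}$ points. Let $\mathcal M$ be the union of these nets, so $|\mathcal M|\le m^{2Ds}$. The unit ball of each such subspace lies in $2\,\mathrm{conv}\,\mathcal M$.

For $v\in T$, split $\Psi^Tv$ into blocks of $Ds$ entries in order of decreasing magnitude. This gives $v=v^0+v^1+\cdots$ with
$$\sum_{l\ge1}\|v^l\|_2\le4\sqrt s/\sqrt{Ds}=\delta .$$
Some $p\in\mathcal M$ in the subspace of $v^0$ satisfies $\|v^0-p\|_2\le2\delta$. Therefore
$$v-p\in6\delta\,\mathrm{conv}\,\mathcal M,\qquad T\subset2\,\mathrm{conv}\,\mathcal M. \tag{9}$$
We will also use that every unit vector $p$ satisfies
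$$\|p-\mathrm{clip}_bp\|_1\le1/(4b), \tag{10}$$
which follows from $(|z|-b)_+\le z^2/(4b)$.

**Step 2: Layer 0 detects flat vectors.** Write $S=S_0$ and $B=B_0$. Let $\phi_b(z)=z^2$ for $|z|\le b$, and $\phi_b(z)=2b|z|-b^2$ otherwise. For a vector $z$, define the convex function
$$G_b(z)=\sum_r\phi_b(z_r)=\min_{z=z'+z''}\big(\|z'\|_2^2+2b\|z''\|_1\big).$$
The minimum is attained at $z'=\mathrm{clip}_bz$.

*(a) Concentration.* Let $b\ge2\beta_0$, $\|u\|_2\le1$ and $\|u\|_\infty\le b/2$. We claim that
$$P\big(G_b(Su)\ge3k\big)\le e^{-k\ell/b^2},\qquad P\big(G_b(Su)\le k/4\big)\le e^{-k\ell/(8b^2)}, \tag{11}$$
where the second bound assumes $\|u\|_2^2\ge3/4$.

Consider one block, and insert the entries of $u$ one at a time. Let $G^{(i)}$ be the value of $G_b$ after $i$ insertions. Entry $i$ receives a uniform sign $\epsilon$ and a uniform row, whose current content we call $z$. By Taylor's formula,
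$$W:=G^{(i)}-G^{(i-1)}-u_i^2=\epsilon u_i\phi_b'(z)-\vartheta u_i^2,\qquad0\le\vartheta\le\mathbb 1\{|z|>b/2\}.$$
We have $\phi_b'(z)^2\le4\phi_b(z)$ and $\mathbb 1\{|z|>b/2\}\le4\phi_b(z)/b^2$. Given the past, $E\phi_b(z)=G^{(i-1)}/B$. So, conditionally on the past,
$$|W|\le\frac54b^2,\qquad|EW|\le\frac{4u_i^2G^{(i-1)}}{b^2B},\qquad EW^2\le\frac{10u_i^2G^{(i-1)}}B .$$
By (5), $b^2B\ge e^{8\ell}$. For $|\mu|\le2\ell/b^2$, the inequality $e^w\le1+w+w^2e^{|w|}/2$ now gives
$$\log E[e^{\mu W}\mid\text{past}]\le|\mu|u_i^2G^{(i-1)}\,\frac{4+10\ell e^{5\ell/2}}{b^2B}\le\tfrac12|\mu|u_i^2G^{(i-1)}.$$
Thus $Ee^{\mu G^{(i)}}\le e^{\mu u_i^2}Ee^{\mu'G^{(i-1)}}$, where $\mu'=\mu+|\mu|u_i^2/2$.

Iterate this backwards, starting from $\mu=\pm\lambda$ with $\lambda=\ell/b^2$. Since $\sum u_i^2\le1$, the parameter stays in $[\lambda,2\lambda]$ or in $[-\lambda,-\lambda/2]$, respectively. Hence
$$Ee^{\lambda G^{(m)}}\le e^{2\lambda},\qquad Ee^{-\lambda G^{(m)}}\le e^{-\lambda\|u\|_2^2/2}.$$
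Multiplying over the $k$ independent blocks and applying Markov's inequality proves (11).

*(b) A good event.* Note that $k\ell\ge C_0\tau^2L$. Apply (11) with $b=2\beta_0$ to $\bar p=\mathrm{clip}_{\beta_0}p$ for each $p\in\mathcal M$. Apply it with $b=2\tau$ to each column $\psi$ of $\Psi$. Except with probability $2m^{2Ds-C_0s/32}+m^{1-C_0/4}\le m^{-3}$, all of the following hold:
$$G_{2\beta_0}(S\bar p)\le3k,\qquad G_{2\beta_0}(S\bar p)\ge k/4\ \text{ if }\|\bar p\|_2^2\ge\tfrac34,\qquad G_{2\tau}(S\psi)\le3k. \tag{12}$$

*(c) Consequence.* On this event,
$$\|Sv/k\|_\diamond\ge1/200\quad\text{for every flat }v\in T. \tag{13}$$
To prove this, write $G=G_{2\beta_0}$. Since $\|Sz\|_1\le k\|z\|_1$, (10) and (12) give $G(Sp)\le4k$ on $\mathcal M$. Take a flat $v$ and the point $p$ from (9). Convexity gives $G(S(v-p))\le24\delta k$.

The distance to the cube $[-\beta_0,\beta_0]^m$ is 1-Lipschitz, so $\|p-\bar p\|_2\le\delta':=\sqrt{2\delta}+6\delta$. In particular $\|\bar p\|_2^2\ge3/4$. The vector $p-\bar p$ has at most $\beta_0^{-2}$ non-zero entries. Hence $\|p-\bar p\|_1\le\delta'/\beta_0$ and $G(S(p-\bar p))\le4\delta'k$.

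Convexity and $\phi_b(3z)\le9\phi_b(z)$ now give
$$k/4\le G(S\bar p)\le3\big(G(Sv)+24\delta k+4\delta'k\big).$$
Therefore $G(Sv)\ge k/20$.

On the other hand, let $\omega=\|Sv/k\|_\diamond$, attained by $Sv/k=e+\zeta$. Then
$$\|k\zeta\|_2^2=k\langle\Psi^Tv,\Psi^TS^T\zeta\rangle-k^2\langle e,\zeta\rangle\le4k\omega+k\omega^2 .$$
So $G(Sv)\le\|k\zeta\|_2^2+4\beta_0k\|e\|_1\le k(8\omega+\omega^2)$. The two bounds on $G(Sv)$ imply (13).

**Step 3: Layer $j$ detects vectors satisfying (8).** Fix $j\ge1$, and drop the subscript from $S_j,B_j,\kappa_j,a_j$. Put $\nu=\tau_{j-1}$ and $t=s/\nu^2$. We may assume $\nu<\sqrt s$, since otherwise (8) cannot hold for this $j$.

*(a) Collisions.* For a set $H$ of $h\le t$ pixels, let $n_r$ count the pixels of $H$ with a non-zero entry in row $r$. For $b=1,2$, put $X_b(H)=\sum_r(n_r-b)_+$.

By (5), $\rho:=h/B\le2\nu^{-3/4}e^{-8\ell}$. Since $P(n_r=n)\le\rho^n/n!$ and $e^\ell\rho\le1$,
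$$Ee^{\ell(n_r-b)_+}\le1+e^\ell\rho^{b+1}.$$
Occupancy counts of independently thrown balls are negatively associated [19]. In particular, the mean of a product of non-negative increasing functions of distinct counts is at most the product of the means. Therefore $Ee^{\ell X_b(H)}\le\exp(hK\kappa e^\ell\rho^b)$. Except with probability $m^{-4h}$,
$$X_b(H)\le hK\big(\kappa e^\ell\rho^b+4/C_0\big).$$
Take a union bound over $H$ and $b$. Except with probability $4m^{-3}$, every $H$ with $|H|\le t$ satisfies
$$X_1(H)\le|H|K\kappa\nu^{-3/4},\qquad X_2(H)\le|H|K/8. \tag{14}$$

*(b) Interference from the other pixels.* A *test* is a triple $(H,c,\mathcal P)$ such that:

- $H$ is a non-empty set of at most $t$ pixels;
- $c\in(\beta_{j-1}\mathbb Z)^H$ and $\|c\|_\infty\le\beta_j$;
- $\mathcal P\subset H\times\{1,\dots,K\}$.

There are at most $m^t\cdot m^t\cdot2^{tK}\le m^{3t}$ tests. Associate with a test the vector $w=\sum_{(i,g)\in\mathcal P}c_i\chi_{ig}$. Call the test *admissible* if each row lies in the support of at most two of the vectors $\chi_{ig}$ with $(i,g)\in\mathcal P$. In that case
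$$\|w\|_\infty\le2\beta_j,\qquad\|w\|_2^2\le2\kappa K\|c\|_2^2 .$$
Both $w$ and admissibility depend only on the columns of $S$ indexed by $H$.

We use two symmetric families of *atoms*, each with a parameter $q\ge t$:

- the vectors $\mathrm{clip}_{1/\sqrt s}\,p$ with $p\in\mathcal M$, for which $q=s$;
- the vectors with exactly $q=\lceil s/\nu\rceil$ non-zero entries, each equal to $\pm\sqrt s/q$.

Each family has at most $m^{2Dq}$ members. Every member $f$ satisfies $\|f\|_\infty\le\sqrt s/q$ and $\|f\|_2^2\le s/q$.

Fix a test and an atom. Condition on the columns in $H$, and suppose the test is admissible. Then $Z=\langle w,Sf_{H^c}\rangle$ is a sum of independent symmetric terms, one for each block and each pixel outside $H$. Since $\beta_j\sqrt s=\nu^{9/8}\le a\kappa$, each term is at most $2a\kappa/q$ in magnitude. Also
$$\mathrm{Var}\,Z\le\frac{\|f\|_2^2\|w\|_2^2}B\le\frac{2\kappa K\|c\|_2^2\,s}{qB}.$$
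For $\lambda=\ell q/(2a\kappa)$, we have $\log Ee^{\lambda Z}\le\frac12\lambda^2e^\ell\,\mathrm{Var}\,Z$. So, except with probability $m^{-(2D+6)q}$,
$$Z\le\kappa K\|c\|_2^2\,\frac{\ell e^\ell s}{2a\kappa B}+(4D+12)\frac{a\kappa L}\ell .$$
By (5), $a\kappa B\ge e^{4\ell}s$ and $L/\ell\le K/C_0$. A union bound shows that, except with probability $2m^{-3}$, all admissible tests and all atoms satisfy
$$|\langle w,Sf_{H^c}\rangle|\le10^{-3}\kappa K(\|c\|_2^2+a). \tag{15}$$

*(c) Consequence.* Assume (14) and (15), and let $v\in T$ satisfy (8) for this $j$. Put $H=\{i:|v_i|>\beta_{j-1}\}$, so $1\le|H|\le t$. Obtain $c$ by clipping $v_H$ at $\beta_j$ and rounding towards zero to multiples of $\beta_{j-1}$. Then
$$c_iv_i\ge c_i^2,\qquad\|c\|_2^2\ge a/4.$$
Suppose that for each $i\in H$, at most $K/8$ of the pairs $(i,g)$ have been *marked*, in an arbitrary way. We claim that some admissible test $(H,c,\mathcal P)$ contains no marked pair and satisfies
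$$\langle w,Sv\rangle\ge\tfrac12\kappa K\|c\|_2^2. \tag{16}$$

Order $H$ by decreasing $|c_i|$. Discard $(i,g)$ if some row in the support of $\chi_{ig}$ is used by two earlier pixels of $H$. By (14), at most $hK/8$ pairs are discarded among the first $h$ pixels, for every $h$. Summation by parts shows that $\sum c_i^2$ over the discarded pairs is at most $K\|c\|_2^2/8$.

Let $\mathcal P$ consist of the pairs that are neither discarded nor marked. This test is admissible, and $\sum_{\mathcal P}c_i^2\ge\frac34K\|c\|_2^2$. We split $\langle w,Sv\rangle$ into three parts.

First, the diagonal terms of $\langle w,Sv_H\rangle$ contribute
$$\kappa\sum_{\mathcal P}c_iv_i\ge\tfrac34\kappa K\|c\|_2^2 .$$

Second, its remaining terms come from rows with $n_r\ge2$. These rows contain at most $2X_1(H)$ non-zero entries in the columns $H$. Each row is used by at most two pairs of $\mathcal P$, and each column has $\kappa K$ non-zero entries. By Cauchy–Schwarz, (14) and $\beta_j^2t=\nu^{1/4}$, these terms total at most
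$$2\beta_j\sqrt{2X_1(H)\,\kappa K}\le3\kappa K\nu^{-1/4}\le3\delta a\kappa K\le12\delta\kappa K\|c\|_2^2$$
in magnitude.

Third, we bound $\langle w,Sv_{H^c}\rangle$. By (9) and (10), $v=2f+f'$, where $f$ is a convex combination of atoms of the first family and $\|f'\|_1\le\sqrt s$. Outside $H$ we have $|f'_i|\le2\beta_{j-1}\le4\sqrt s/q$, where $q=\lceil s/\nu\rceil$. The atoms of the second family are the extreme points of
$$\{z:\|z\|_1\le\sqrt s,\ \|z\|_\infty\le\sqrt s/q\}.$$
So $f'_{H^c}/4$ lies in their convex hull. Now (15) gives
$$|\langle w,Sv_{H^c}\rangle|\le6\cdot10^{-3}\kappa K(\|c\|_2^2+a)\le0.03\,\kappa K\|c\|_2^2 .$$
The three estimates prove (16).

The events of Steps 2 and 3 hold together with probability at least $1-(6J+1)m^{-3}\ge1-1/m$. From now on, fix a matrix for which they hold. Fix also $x$ and $\sigma$.

**Step 4: The noise.**

*(a) Feasibility.* Apply Theorem 1 with $n=2K\le2L$. Each VST constraint fails at $\theta$ with probability at most $9^Le^{-25L/4}\le m^{-4}$. So $\theta$ is feasible except with probability $Jm^{-3}$.

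*(b) Layer 0.* Let $\xi=y_0-S_0x/(2k)$, and put
$$\varsigma^2=\sigma^2+\frac I{sK}+\ell,\qquad\Lambda=\varsigma\sqrt\ell,\qquad\mu_0=\ell/\Lambda\le1 .$$
We show that, except with probability $(2m+1)m^{-C_0}$,
$$\|\xi\|_\diamond\le56\,\tau\sqrt s\,K\Lambda\le C\tau\big(\sqrt{IL}+\sigma\sqrt s\,L/\sqrt\ell+\sqrt s\,L\big). \tag{17}$$
The second inequality follows from (5).

Let $\gamma_r$ be the total flux on the two detectors of row $r$, so $\sum_r\gamma_r\le I$. The $\xi_r$ are independent and centred, and
$$Ee^{\mu\xi_r}\le e^{\mu^2(\gamma_r+\sigma^2)}\qquad(|\mu|\le1).$$
Call a row *bright* if $\gamma_r>I/(sK)$. There are at most $sK$ bright rows. Set $\zeta_r=0$ on bright rows, and $\zeta_r=\mathrm{clip}_{14\Lambda}\xi_r-E\,\mathrm{clip}_{14\Lambda}\xi_r$ on the others. Put $e=\xi-\zeta$. We bound the three entries in the definition of $\|\xi\|_\diamond$.

First, $\|\zeta\|_\infty\le28\Lambda$ and $k\le2\tau^2K$. So $k\|\zeta\|_\infty/\beta_0\le56\tau\sqrt sK\Lambda$.

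Second, $\|e\|_1\le U+EU$, where
$$U=\sum_{\rm bright}|\xi_r|+\sum_{\rm other}(|\xi_r|-14\Lambda)_+ .$$
In $Ee^{\mu_0U}$, the bright rows contribute a factor of at most $2^{sK}e^{\mu_0^2(I+sK\sigma^2)}\le e^{2sK\ell}$. Each other row contributes at most $1+2e^{-13\ell}\le1+1/Q$, and there are at most $QsL$ such rows. Hence $Ee^{\mu_0U}\le e^{3sK\ell}$. It follows that $EU\le3sK\Lambda$, and that $U\le4sK\Lambda$ except with probability $e^{-sK\ell}\le m^{-C_0}$. Then $\beta_0\|e\|_1\le7\tau\sqrt sK\Lambda$.

Third, let $\psi$ be a column of $\Psi$. By (12), $S_0\psi=z'+z''$ with
$$\|z'\|_2^2\le3k,\qquad\|z'\|_\infty\le2\tau,\qquad\|z''\|_1\le3k/(4\tau).$$
So $|\langle z'',\zeta\rangle|\le42\tau K\Lambda$. For a row that is not bright, let $\xi'_r$ be an independent copy of $\xi_r$. Since clipping is a contraction, symmetrization gives
$$Ee^{\mu\zeta_r}\le E\cosh\big(\mu(\xi_r-\xi_r')\big)\le e^{2\mu^2\varsigma^2}\qquad(|\mu|\le1).$$
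Therefore $E\exp(\pm\mu_0\langle z',\zeta\rangle/(2\tau))\le e^{3K\ell}$, and $|\langle z',\zeta\rangle|\le8\tau K\Lambda$ except with probability $2m^{-C_0}$. A union bound over $\psi$ completes the proof of (17).

**Step 5: The error bound.** The events of Step 4 hold together with probability at least $1-1/m$. Assume they hold. Problem (P) then has a solution, since its feasible set is closed and non-empty and its objective is coercive.

Put $h=\theta^\star-\theta$ and $\mathcal D=\|h\|_2$. If
$$\mathcal D\le\max\{2\|\theta-\theta_s\|_1/\sqrt s,\ 2500\|\xi\|_\diamond\},$$
then (17) proves (7). Suppose otherwise, and let $v=\Psi h/\mathcal D$.

*(a) The direction $v$ lies in $T$ and is not flat.* Write $\xi^\star=y_0-S_0\Psi\theta^\star/(2k)$. Comparing the objective at $\theta^\star$ and at $\theta$ gives
$$\|h\|_1+2500\sqrt s\,\|\xi^\star\|_\diamond\le2\sqrt s\,\mathcal D+2\|\theta-\theta_s\|_1+2500\sqrt s\,\|\xi\|_\diamond\le4\sqrt s\,\mathcal D .$$
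Thus $v\in T$, and
$$\|S_0v/k\|_\diamond=2\|\xi-\xi^\star\|_\diamond/\mathcal D\le10/2500<1/200 .$$
By (13), $v$ is not flat. So (8) holds for some $j$, and we adopt the notation of Step 3 for that layer.

*(b) The VST constraints bound $\mathcal D$.* Both $x$ and $x^\star=\Psi\theta^\star$ satisfy the constraints. By the triangle inequality, for every pixel $i$,
$$\sum_{g,\pm}\Big(\sqrt{\Gamma^\pm_{ig}(x^\star)+\kappa\sigma^2}-\sqrt{\Gamma^\pm_{ig}(x)+\kappa\sigma^2}\Big)^2\le100L .$$
Mark $(i,g)$ if either of its two terms exceeds $z^2:=800L/K$. At most $K/8$ pairs are marked for each $i$. An unmarked pair satisfies
$$|\Gamma^\pm_{ig}(x^\star)-\Gamma^\pm_{ig}(x)|\le2z\sqrt{\Gamma^\pm_{ig}(x)+\kappa\sigma^2}+z^2 .$$

Take the test supplied by (16). The layer receives total flux $aI$, so admissibility gives $\sum_{\mathcal P,\pm}\Gamma^\pm_{ig}(x)\le2aI$. By (6), (16) and Cauchy–Schwarz,
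$$\tfrac12a\mathcal D\|c\|_2^2\le\frac{a\mathcal D}{\kappa K}\langle w,Sv\rangle\le\sqrt{2K}\,\|c\|_2\Big(2z\sqrt{2aI+2tK\kappa\sigma^2}+z^2\sqrt{2tK}\Big).$$
Since $\|c\|_2\ge\sqrt a/2$, we obtain
$$\mathcal D\le C\frac{\sqrt{IL}}a+C\sqrt{\frac{t\kappa}{a^3}}\,\big(\sigma\sqrt{KL}+L\big).$$
Finally, $1/a\le J/\delta$ and $K\le2C_0L/\ell$. Also $t\kappa/a^3\le2s\,\nu^{-2+5/4+3/8}\le2s$. This proves (7). $\square$

### C. Proof of Theorem 3

**Step 1: An information bound.** Write $\mathcal I$ for mutual information. Let $(P_z)_{z\ge0}$ be a channel with $\mathrm{KL}(P_z\|P_{z'})\le(z-z')^2/w^2$ for all $z,z'\ge0$. For any input $X\ge0$ with output $Y$, and any $u\ge1$, we claim that
$$\mathcal I(X;Y)\le2u\,EX/w+2e^{-u^2}. \tag{18}$$
Let $Z=\lfloor X/(uw)\rfloor$. Then $\mathcal I(X;Y)$ is at most the entropy of $Z$ plus $E\,\mathrm{KL}(P_X\|P_{uwZ})$. The second term is at most $uEX/w$, because $0\le X-uwZ\le\min\{X,uw\}$. Comparison with a geometric law bounds the entropy by
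$$u^2EZ-\log(1-e^{-u^2})\le uEX/w+2e^{-u^2}.$$
This proves (18).

**Step 2: A random signal.** Let $n=s-1$ and $M=\lfloor(m-1)/n\rfloor\ge20$. Take $n$ disjoint sets of $M$ pixels that avoid pixel 1. Choose one pixel $i_l$ uniformly from each set, independently. For $0\le\alpha\le I/(4n)$, put
$$x=x^0+\alpha\sum_{l=1}^ne_{i_l}.$$
In case 1, take $x^0=(I-n\alpha)e_1$. In cases 2 and 3, take
$$x^0=\frac{n\alpha}{\sqrt m-1}\,e_1+b\mathbf 1,$$
where $b$ is chosen so that $\|x\|_1=I$. Then $b\ge I/(2m)$.

The first column of $\Psi_{\rm ref}$ is $\mathbf 1/\sqrt m$. For $i\ge2$, its $i$th column is $e_i+(e_1-\mathbf 1/\sqrt m)/(\sqrt m-1)$. So in every case $x\succeq0$ and $\Psi^Tx$ is $s$-sparse.

**Step 3: The information in the readings.** Let $\pi_r$ be the average of row $r$ of $\Phi$ over the $nM$ candidate pixels. Flux preservation gives $\sum_r\pi_r\le1$. Put $X_r=\alpha\sum_l\Phi_{ri_l}$ and $\gamma_r=(\Phi x^0)_r$. Then $EX_r=n\alpha\pi_r$, and conditional independence gives
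$$\mathcal I(x;y)\le\sum_r\mathcal I(X_r;y_r).$$
Rows with $\pi_r=0$ contribute nothing. We bound the other terms in two ways.

First, $y_r$ is a $\mathrm{Poisson}(X_r)$ count, plus $\eta_r$, plus an independent background count. The first count has mean $EX_r$. By data processing and (18) for the Gaussian channel, with $w=\sigma>0$,
$$\mathcal I(x;y)\le2un\alpha/\sigma+2Ne^{-u^2}.$$

Second, $y_r$ is a noisy version of a $\mathrm{Poisson}(\gamma_r+X_r)$ count. This channel satisfies the hypothesis of (18) with $w^2=\gamma_r$. In cases 2 and 3, $\gamma_r\ge bnM\pi_r\ge I\pi_r/4$. Since $\sum_r\sqrt{\pi_r}\le\sqrt N$,
$$\mathcal I(x;y)\le4un\alpha\sqrt{N/I}+2Ne^{-u^2}.$$

Let $V=\sigma^2$ in case 1 and $V=\sigma^2+I/N$ in case 2. We may assume $V>0$. In both cases, $\mathcal I(x;y)\le6un\alpha/\sqrt V+2Ne^{-u^2}$. Choose
$$u^2=\log\Big(e+\frac{16N}{n\log M}\Big),\qquad\alpha=\min\Big\{\frac{\sqrt V\log M}{48u},\ \frac I{4n}\Big\}.$$
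Then $\mathcal I(x;y)\le\frac14n\log M$.

In case 3, $\mathrm{Var}\,X_r\le n\alpha^2\pi_r/N$. Comparing with the Poisson law of mean $\gamma_r+EX_r$ gives
$$\mathcal I(x;y)\le\sum_r\mathrm{Var}(X_r)/\gamma_r\le4n\alpha^2/I .$$
So the same conclusion holds for $\alpha=\min\{\sqrt{I\log M}/4,\ I/(4n)\}$.

**Step 4: Fano's inequality.** Estimate each $i_l$ by the position of the largest entry of $\Psi\hat\theta$ in the $l$th set. Since the $i_l$ are independent, $\sum_l\mathcal I(i_l;y)\le\mathcal I(x;y)$. By Fano's inequality, the expected fraction of wrong positions is at least
$$1-\frac14-\frac{\log2}{\log M}\ge\frac12 .$$
Hence at least $n/4$ positions are wrong with probability at least $1/3$.

The background $x^0$ is constant on each set, so each wrong position contributes at least $\alpha^2/2$ to the squared error. Thus $\|\hat\theta-\theta\|_2\ge\alpha\sqrt{n/8}$ with probability at least $1/3$. This holds for the random signal, and hence for some fixed signal. Since $n\asymp s$ and $\log M\asymp\log(m/s)$, the theorem follows. $\square$

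## References

[1] D. Garg, P. Bohra, K. S. Gurumoorthy and A. Rajwade, "Reconstruction error bounds for compressed sensing under Poisson or Poisson-Gaussian noise using variance stabilization transforms," arXiv:1707.00475, 2017.

[2] P. Bohra, D. Garg, K. S. Gurumoorthy and A. Rajwade, "Variance-stabilization-based compressive inversion under Poisson or Poisson–Gaussian noise with analytical bounds," *Inverse Problems*, 2019.

[3] M. Raginsky, R. Willett, Z. Harmany and R. Marcia, "Compressed sensing performance bounds under Poisson noise," *IEEE Trans. Signal Process.*, 2010.

[4] X. Jiang, G. Raskutti and R. Willett, "Minimax optimal rates for Poisson inverse problems with physical constraints," *IEEE Trans. Inf. Theory*, 2015.

[5] Y. Li and G. Raskutti, "Minimax optimal convex methods for Poisson inverse problems under $\ell_q$-ball sparsity," *IEEE Trans. Inf. Theory*, 2018.

[6] X. J. Hunt, P. Reynaud-Bouret, V. Rivoirard, L. Sansonnet and R. Willett, "A data-dependent weighted LASSO under Poisson noise," *IEEE Trans. Inf. Theory*, 2019.

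[7] M. Raginsky, S. Jafarpour, Z. Harmany, R. Marcia, R. Willett and R. Calderbank, "Performance bounds for expander-based compressed sensing in Poisson noise," *IEEE Trans. Signal Process.*, 2011.

[8] M. Charikar, K. Chen and M. Farach-Colton, "Finding frequent items in data streams," *ICALP*, 2002.

[9] D. Kane and J. Nelson, "Sparser Johnson–Lindenstrauss transforms," *J. ACM*, 2014.

[10] F. Murtagh, J.-L. Starck and A. Bijaoui, "Image restoration with noise suppression using a multiresolution support," *Astron. Astrophys. Suppl.*, 1995.

[11] E. Candès and T. Tao, "The Dantzig selector: statistical estimation when $p$ is much larger than $n$," *Ann. Statist.*, 2007.

[12] J. Nelson and H. L. Nguyen, "Sparsity lower bounds for dimensionality reducing maps," *STOC*, 2013.

[13] J. Bourgain, S. Dirksen and J. Nelson, "Toward a unified theory of sparse dimensionality reduction in Euclidean space," *Geom. Funct. Anal.*, 2015.

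[14] A. Gilbert, M. Strauss, J. Tropp and R. Vershynin, "One sketch for all: fast algorithms for compressed sensing," *STOC*, 2007.

[15] V. Guruswami, J. R. Lee and A. Razborov, "Almost Euclidean subspaces of $\ell_1^N$ via expander codes," *Combinatorica*, 2010.

[16] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, "Combining geometry and combinatorics: a unified approach to sparse signal recovery," *Allerton*, 2008.

[17] E. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math.*, 2008.

[18] A. Lapidoth, S. Moser and M. Wigger, "On the capacity of free-space optical intensity channels," *IEEE Trans. Inf. Theory*, 2009.

[19] D. Dubhashi and D. Ranjan, "Balls and bins: a study in negative dependence," *Random Structures & Algorithms*, 1998.
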